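# Optimal Convergence Rates for Deep Residual Networks in the Diffusive Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a residual network with Itô-process weights approaches the stochastic differential equation identified by Cont, Rossier and Xu. If the hidden states have bounded moments of order $p$, then for $q<p$ the $q$-th moment of the error at depth $L$ is $o((\log L)^{-2(p-q)})$. We show that this exponent is optimal, even for i.i.d. Gaussian layers, for every admissible Lipschitz activation with non-zero curvature at the origin. We then turn to backpropagation. Under the additional assumptions used for that limit, hidden states and Jacobians converge polynomially, and the best exponent valid for all networks of width $d$ is of order $1/d$.

## 1 Introduction

A residual network, or ResNet [10], transforms an input $h_0=x\in\mathbb R^d$ by adding a nonlinear correction at each of its $L$ layers:
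$$h_{k+1}=h_k+\sigma(A_kh_k+b_k),\qquad k=0,\dots,L-1. \tag{1.1}$$
The activation $\sigma$ acts on each coordinate. Deep networks of this kind are often studied through differential equations in which the layer index plays the role of time [3].

When the weights are increments of a diffusion, the limit is a stochastic differential equation (SDE). Peluchetti and Favaro [16] established convergence in law. Motivated by measurements on trained networks [4], Cont, Rossier and Xu [5] allowed general Itô weights. Under moment assumptions, they obtained mean-square convergence of the hidden states and convergence in mean of the backpropagation Jacobians.

These results leave open how deep a network must be for the limit to describe it. Related architectures suggest an error of order $L^{-1/2}$. If the random matrix is placed outside the activation, the network is the Euler scheme of a Lipschitz SDE [9, 14]. Polynomial rates are also known for mean-field limits of networks with two-layer blocks [2, 6]. For (1.1), however, the limit has a quadratic drift whenever $\sigma''(0)\ne0$, and we find that the worst-case rates are much slower.

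**Contributions.** We give matching upper and lower bounds for both diffusive limit theorems of [5].

Under a moment bound of order $p>2$, the mean-square error of the hidden states is $o((\log L)^{-2(p-2)})$ (Theorem 1). The exponent comes from a feature specific to ResNets: the Itô correction in each coordinate is proportional to the quadratic variation of that coordinate. Networks of width 23 with i.i.d. Gaussian layers show that the exponent is optimal (Theorem 2). The construction applies to softplus, SiLU and GELU. It also shows that no other function of the weights has a better worst-case exponent.

Under the backpropagation assumptions of [5], the errors in hidden states and Jacobians are $O(L^{-c/d})$ (Theorem 3). There are softplus networks satisfying these assumptions for which both errors are at least of order $L^{-C/d}$ (Theorem 4).

**Outline.** Section 2 describes the scaling regime. Section 3 treats the hidden states and Section 4 the backpropagation dynamics. An auxiliary lemma is proved in the Appendix.

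**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $t_k=k/L$. For a process or finite sequence $F$, we denote by $F^*$ the supremum of its norm. Constants $c,C>0$ may depend on the network but not on $L$, and $\widetilde O$ hides powers of $\log L$. A sequence of events is *negligible* if its probability is $O(L^{-n})$ for every $n$. A sequence of random variables is *moment-bounded* if each of its moments is bounded uniformly in $L$. In the proofs, $L$ is taken sufficiently large.

## 2 The diffusive scaling regime

We work in Scaling regime 2 of [5], with their exponents $\alpha=0$ and $\beta=1$. Given finitely many independent Brownian motions $B^j$ for a filtration $(\mathcal F_t)$, let
$$dW^A_t=U^A_t\,dt+\sum_jS^j_t\,dB^j_t,\qquad dW^b_t=U^b_t\,dt+\sum_j\varsigma^j_t\,dB^j_t$$
take values in $\mathbb R^{d\times d}$ and $\mathbb R^d$. The weights in (1.1) are
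$$A_k=L^{-1}\bar A_{t_k}+W^A_{t_{k+1}}-W^A_{t_k},\qquad b_k=L^{-1}\bar b_{t_k}+W^b_{t_{k+1}}-W^b_{t_k}.$$

**Assumption 1** (Activation). We have $\sigma\in\mathcal C^3$, $\sigma(0)=0$ and $\sigma'(0)=1$, and $\sigma'''$ is bounded.

**Assumption 2** (Weights). The processes $U^A,U^b,S^j,\varsigma^j$ are progressively measurable and bounded by a constant. The functions $\bar A,\bar b$ are $\gamma$-Hölder continuous for some $\gamma\in(0,1/2]$.

Set $Q_i(t,h)=\sum_j(S^j_th+\varsigma^j_t)_i^2$. The limit of the hidden states solves
$$dH_t=dW^A_t\,H_t+dW^b_t+\big(\bar A_tH_t+\bar b_t+\tfrac12\sigma''(0)Q(t,H_t)\big)dt,\qquad H_0=x. \tag{2.1}$$

**Assumption 3** (Moments of order $p$). The solution of (2.1) does not explode on $[0,1]$, and $\sup_L\mathbb E[(h^*)^p]<\infty$.

The hypotheses of [5, Theorem 3] imply Assumptions 1–3 with some $p>4$.

Backpropagation computes $g_k=\partial h_L/\partial h_k$. Its limit is $G_t=J_1J_t^{-1}$, where
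$$dJ_t=d\Gamma_t\,J_t,\quad J_0=I,\qquad d\Gamma_t=dW^A_t+\nu(t,H_t)\,dt,\qquad \nu=\bar A+\tfrac12\sigma''(0)\nabla_hQ.$$
By Itô's formula, $J$ is invertible and $dJ^{-1}=J^{-1}\big(-d\Gamma+\sum_j(S^j)^2dt\big)$. We study the errors
$$\mathcal E_L=\sup_{t\le1}\|h_{\lfloor Lt\rfloor}-H_t\|,\qquad \mathcal D_L=\sup_{t\le1}\|g_{\lfloor Lt\rfloor}-G_t\|.$$

## 3 Convergence rates for the deep network limit

### 3.1 Upper bound

**Theorem 1** (Rate under a moment bound). *Let Assumptions 1–3 hold and let $0<q<p$. Then $\mathbb E[(H^*)^p]<\infty$ and*
$$\mathbb E[\mathcal E_L^q]=o\big((\log L)^{-2(p-q)}\big).$$
*If $\sigma''(0)=0$, then $\mathbb E[\mathcal E_L^q]=O(L^{-\gamma q+\varepsilon})$ for every $\varepsilon>0$.*

As in [5, 11], we localize to paths of size at most $R$. The Grönwall argument of [5] lets errors grow by a factor $e^{CR^2}$ on such paths. We reduce this factor to $e^{C\sqrt R}$.

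### 3.2 Lower bound

**Theorem 2** (Optimality of the exponent). *Let $\sigma$ be Lipschitz and satisfy Assumption 1, with $\sigma''(0)\neq0$. For every $p_*>0$ there are networks of width 23, indexed by $\eta\in[0,1]$, with a common input, no bias and i.i.d. centred Gaussian layers, such that the following holds. Assumptions 2 and 3 are satisfied for every $p<p_*$, uniformly in $\eta$. Moreover, for $0<q<p_*$:*

1. *(Strong error.) For $\eta=0$,*
$$\mathbb E\|h_L-H_1\|^q=(\log L)^{-2(p_*-q)+o(1)}.$$
2. *(Error in law.) For $\eta=0$, there is a linear form $w$ with $w(H_1)=0$ almost surely and*
$$\mathbb P\big(w(h_L)\ge\log^2L\big)\ge(\log L)^{-2p_*-o(1)}.$$
3. *(Arbitrary use of the weights.) With the infimum taken over all measurable maps $\Psi$,*
$$\inf_\Psi\max_{\eta\in\{0,1/L\}}\mathbb E_\eta\|\Psi(A_0,\dots,A_{L-1})-H_1\|^q\ge(\log L)^{-2(p_*-q)-o(1)}.$$

Taking $p_*$ slightly larger than $p$ shows that the exponent in Theorem 1 cannot be increased. The weight process has constant coefficients, so for $p_*>4$ all hypotheses of [5, Theorem 3] hold. By part 2, the lower bound holds for every coupling of $h_L$ and $H_1$, and the weak error for some smooth bounded test function is also logarithmic.

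### 3.3 Link with the numerical analysis of SDEs

Hairer, Hutzenthaler and Jentzen [8, Theorem 1.3] showed that the Euler scheme can converge more slowly than any power. Jentzen, Müller-Gronbach and Yaroslavtseva [12] extended this to all methods that sample the Brownian path at fixed times. These examples use rapidly oscillating drifts. Müller-Gronbach and Yaroslavtseva [15] obtained a logarithmic lower bound for coefficients whose derivatives grow linearly. Their bound concerns the largest finite moment of the solution, and their equation admits a polynomial rate in every lower moment.

In Theorem 2 the drift is a quadratic polynomial dictated by the noise, and the rate is logarithmic in every moment below the critical one. Part 3 is a minimax statement over two laws, whereas [12, 15] consider a single known equation.

Our constructions use three earlier ideas:

- an invariant subspace that repels at a random rate, used in [8, Section 2] to disprove local Lipschitz dependence on the initial value;
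- power tails obtained by exponentiating a squared Gaussian, as in [15];
- multiplication by four neurons, due to Lin, Tegmark and Rolnick [13].

Much of the work lies in proving that the discrete network has the required moments.

Our lower bounds are worst-case statements. The covariance within a layer is degenerate, and the slow rate is caused by events of small probability. Almost surely the error is $O(L^{-\gamma+\varepsilon})$, by Lemma 1 below and Borel–Cantelli. This parallels Gyöngy's theorem for the Euler scheme [7].

### 3.4 Detailed proofs

#### 3.4.1 Preliminary results

We use the exponential inequality [17]: a continuous local martingale with $N_0=0$ and $[N]_1\le V$, for a constant $V$, satisfies $\mathbb P(N^*\ge z)\le2e^{-z^2/(2V)}$.

In the next two lemmas, Assumptions 1 and 2 hold and $H$ does not explode. Put
$$\mathcal K=1+H^*+J^*+(J^{-1})^*.$$

**Lemma 1** (Stability). *For $0<\varepsilon\le\gamma/32$, the event $\{\mathcal K\le L^\varepsilon,\ \mathcal E_L+\mathcal D_L>L^{16\varepsilon-\gamma}\}$ is negligible.*

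*Proof.* Write $K=L^\varepsilon$ and $\delta=L^{-\gamma}$. For $t\in(t_k,t_{k+1}]$ let $A(t)=(t-t_k)\bar A_{t_k}+W^A_t-W^A_{t_k}$, define $b(t)$ likewise, and set
$$Z_t=A(t)h_k+b(t),\qquad \widetilde H_t=h_k+\sigma(Z_t),\qquad \widetilde J_t=\big(I+\operatorname{diag}(\sigma'(Z_t))A(t)\big)\widetilde J_{t_k},$$
with $\widetilde H_0=x$ and $\widetilde J_0=I$. Then $\widetilde H$ and $\widetilde J$ are continuous, $\widetilde H_{t_k}=h_k$, and $\widetilde J_{t_k}=\partial h_k/\partial x$.

Let $\tau$ be the first time at which one of the inequalities
$$\begin{gathered}\max(\|H_t\|,\|J_t\|,\|J_t^{-1}\|)<2K,\qquad \|A(t)\|+\|b(t)\|<K\delta,\\ \|\widetilde H_t-H_t\|<K^8\delta,\qquad \|\widetilde J_t-J_t\|<1\end{gathered} \tag{3.1}$$
fails, with $\tau=1$ if none does. Since $\delta\ge L^{-1/2}$, the second inequality holds for all $t$ outside an event of probability $CLe^{-cK^2}$. Before $\tau$, the quantities $Z_t$, $\widetilde H_t-h_k$ and $\widetilde J_t-\widetilde J_{t_k}$ are $O(K^2\delta)$.

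Itô's formula gives
$$\begin{aligned}d\widetilde H&=\operatorname{diag}(\sigma'(Z))\,dZ+\tfrac12\operatorname{diag}(\sigma''(Z))Q(t,h_k)\,dt,\\ d\widetilde J&=\big[\operatorname{diag}(\sigma'(Z))\,dA+\tfrac12\operatorname{diag}(\sigma''(Z))\nabla_hQ(t,h_k)\,dt+\operatorname{diag}(d\sigma'(Z))A(t)\big]\widetilde J_{t_k}.\end{aligned}$$
Let $\mathcal O(\rho)$ denote an Itô differential whose drift and diffusion coefficients are bounded by $C\rho$ before $\tau$. We have $dZ=\mathcal O(K)$ and $d\sigma'(Z)=\mathcal O(K^2)$, while $Q=O(K^2)$ and $\nabla_hQ=O(K)$. Hence $\widetilde H$ satisfies (2.1) up to $\mathcal O(K^4\delta)$, and
$$d\widetilde J=\big(dW^A+\nu(t,\widetilde H)\,dt\big)\widetilde J+\mathcal O(K^4\delta).$$
The map $Q$ is quadratic, and $\|\widetilde H-H\|^2\le K^{16}\delta^2\le\delta$ before $\tau$. Therefore
$$d(\widetilde H-H)=d\Gamma\,(\widetilde H-H)+\mathcal O(K^4\delta),\qquad d(\widetilde J-J)=d\Gamma\,(\widetilde J-J)+\mathcal O(K^9\delta). \tag{3.2}$$

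If $dE=d\Gamma\,E+F\,dt+\sum_jF^jdB^j$, then
$$d(J^{-1}E)=J^{-1}\Big[\Big(F-\sum_jS^jF^j\Big)dt+\sum_jF^jdB^j\Big].$$
Suppose that $E_0=0$ and the forcing is $\mathcal O(\rho)$. The right side is then $\mathcal O(K\rho)$. By the exponential inequality, $\sup_{t\le\tau}\|J_t^{-1}E_t\|\le K^2\rho$ outside a negligible event, so $\sup_{t\le\tau}\|E_t\|\le2K^3\rho$. Applied to (3.2), this yields
$$\|\widetilde H_t-H_t\|\le2K^7\delta,\qquad\|\widetilde J_t-J_t\|\le2K^{12}\delta\qquad(t\le\tau).$$

On $\{\mathcal K\le K\}$, outside a negligible event, all of (3.1) thus holds at time $\tau$, which forces $\tau=1$. It follows that $\mathcal E_L\le CK^7\delta$ and $\|\widetilde J_{t_k}-J_t\|\le CK^{12}\delta$ for $k=\lfloor Lt\rfloor$. Since $\|J_t^{-1}\|\le K$, the matrix $\widetilde J_{t_k}$ is invertible and $\|\widetilde J_{t_k}^{-1}-J_t^{-1}\|\le CK^{14}\delta$. Finally, $g_k=\widetilde J_1\widetilde J_{t_k}^{-1}$ gives $\mathcal D_L\le CK^{15}\delta$. ∎

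**Lemma 2** (Amplification). *There is $C$ such that, for all $R\ge1$,*
$$\mathbb P\big(H^*\le R,\ \log\mathcal K>C\sqrt R\big)\le Ce^{-R}.$$

*Proof.* Put $\kappa=\sigma''(0)/2$, and suppose first that $\kappa\ne0$. The local martingale part $N^i$ of the $i$-th coordinate of $H$ has quadratic variation
$$V_i=[N^i]_1=\int_0^1Q_i(t,H_t)\,dt.$$
On $\{H^*\le R\}$, equation (2.1) gives $|N^i_1+\kappa V_i|\le CR$, and hence
$$-\kappa N_1^i-\tfrac12\kappa^2V_i\ge\tfrac12\kappa^2V_i-CR.$$
The exponential of the left side has expectation at most one. By Markov's inequality, $\mathbb P(H^*\le R,\ V_i>C'R)\le e^{-R}$ for a suitable $C'$.

Cauchy–Schwarz gives $\|\nabla_hQ_i\|\le C\sqrt{Q_i}$. Consequently,
$$\int_0^1\|\nu(t,H_t)\|\,dt\le C\sqrt R$$
on $\{H^*\le R\}$, outside an event of probability $de^{-R}$. When $\kappa=0$, this bound is immediate.

Let $v_t$ be a column of $J_t$ or a row of $J_t^{-1}$. By Itô's formula, $\log\|v_t\|$ has drift at most $C(1+\|\nu(t,H_t)\|)$, and its martingale part has quadratic variation at most $C$. That martingale stays below $C\sqrt R$ with probability at least $1-2e^{-R}$. Since also $\log(1+R)\le C\sqrt R$, the lemma follows. ∎

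#### 3.4.2 Proof of Theorem 1

As $\mathcal K<\infty$ almost surely, Lemma 1 and Borel–Cantelli give
$$\mathcal E_L+\mathcal D_L\to0\quad\text{almost surely}. \tag{3.3}$$
By Fatou's lemma $\mathbb E[(H^*)^p]<\infty$, so $\sup_L\mathbb E[\mathcal E_L^p]<\infty$.

Apply Lemma 2 with $R=c\log^2L$, choosing $c$ so that $e^{C\sqrt R}=L^{\gamma/32}$. Together with Lemma 1, this gives
$$\mathbb P(\mathcal E_L>L^{-\gamma/2})\le\mathbb P(H^*>c\log^2L)+O(L^{-1})=o\big((\log L)^{-2p}\big).$$
By Hölder's inequality,
$$\mathbb E[\mathcal E_L^q]\le L^{-\gamma q/2}+C\,\mathbb P(\mathcal E_L>L^{-\gamma/2})^{1-q/p}=o\big((\log L)^{-2(p-q)}\big).$$

If $\sigma''(0)=0$, then $H,J,J^{-1}$ solve affine SDEs with bounded coefficients, so $\mathcal K$ has all moments. By Lemma 1, $\{\mathcal E_L>L^{16\varepsilon-\gamma}\}$ is then negligible for every small $\varepsilon$. The same use of Hölder's inequality concludes the proof. ∎

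#### 3.4.3 Building blocks for the lower bounds

From now on, our examples have no bias, $\bar A=U^A=0$, and deterministic $S^j$. The activation has Lipschitz constant $\Lambda$.

Replacing $h_k$ by $\lambda h_k$ and $\sigma$ by $\lambda\sigma(\cdot/\lambda)$ leaves the weights and Jacobians unchanged. We may therefore assume $\sigma''(0)=1$. Since $\sigma'$ and $\sigma'''$ are bounded, so is $\sigma''$. Define
$$\phi(z)=\sigma(z)+\sigma(-z),\qquad\psi(z)=\tfrac12\big(\sigma(z)-\sigma(-z)\big),$$
$$\pi(u,v;\xi)=\tfrac14\big[\phi((u+v)\xi)-\phi((u-v)\xi)\big].$$
Taylor's formula gives
$$|\sigma(z)-z|+|\psi(z)-z|+|\phi(z)|\le Cz^2,\qquad|\psi(z)-z|+|\phi(z)-z^2|\le C|z|^3. \tag{3.4}$$

Let $\ell$ be a linear form on $\mathbb R^d$ and $\xi_k$ a scalar Gaussian increment. A *unit with input $\ell$ and noise $\xi$* is a pair of coordinates, initially zero, whose rows in $A_k$ are $\pm\xi_k\ell$. Their sum has increments $\phi(\ell(h_k)\xi_k)$, and half their difference has increments $\psi(\ell(h_k)\xi_k)$. Two units with inputs $u\pm v$ produce the increments $\pi(u_k,v_k;\xi_k)$.

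**Lemma 3.** *The following statements hold.*

1. *The function $\pi$ satisfies*
$$|\pi(u,v;\xi)|\le\Lambda|\xi|\min(|u|,|v|),\qquad \pi(u,v;\xi)=uv\xi^2\big(1+O((|u|+|v|)|\xi|)\big). \tag{3.5}$$
2. *If $\mathbb P(\Omega_L)\le Ce^{-cL}$, then $(h^*+g^*)\mathbf 1_{\Omega_L}$ is moment-bounded.*
3. *Suppose a coordinate has increments $\sigma(\ell_k\xi_k)$, where $\ell_k$ is $\mathcal F_{t_k}$-measurable and $\sup_L\mathbb E[(\ell^*)^s]<\infty$. Then its maximal absolute value has bounded moments of every order less than $s/2$.*

*Proof.* The first bound in (3.5) holds because $\phi$ is even and $2\Lambda$-Lipschitz. For the second, $\pi$ vanishes when $uv=0$, and
$$\partial_u\partial_v\pi=\tfrac14\xi^2\big[\phi''((u+v)\xi)+\phi''((u-v)\xi)\big],\qquad \phi''(z)=2+O(|z|).$$

For part 2, note that $h^*+g^*\le C\prod_k(1+\Lambda\|A_k\|)$. The factors are independent with $s$-th moments $1+O(L^{-1/2})$. The product therefore has $s$-th moment at most $e^{C_s\sqrt L}$, and Cauchy–Schwarz applies.

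For part 3, the coordinate differs from its initial value by $\sum_{k<n}\ell_k\xi_k+O((\ell^*)^2\sum_k\xi_k^2)$. The first sum is an Itô integral, controlled by the Burkholder–Davis–Gundy (BDG) inequality. The remainder is controlled by Hölder's inequality. ∎

Both examples amplify the discrepancy between two discrete quadratic variations. If $\zeta,\chi,\xi$ are independent centred Gaussians of variance $1/L$, then
$$\mathbb P\Big(\phi\big((\phi(\chi)-\phi(\zeta))\xi\big)<L^{-4}\Big)=O(L^{-1/10}). \tag{3.6}$$
Indeed, outside an event of probability $O(L^{-1/10})$, all three variables are $\widetilde O(L^{-1/2})$, while $|\chi\pm\zeta|\ge L^{-0.6}$ and $|\xi|\ge L^{-0.7}$. By (3.4), the argument of the outer $\phi$ is then $o(1)$ and at least $\frac12L^{-1.9}$ in absolute value.

#### 3.4.4 Proof of Theorem 2

The network will contain two non-negative quantities $u$ and $v$ whose sum has a power tail. Mass passes from $u$ to $v$ at rate $uv$. For $\eta=0$, the limit has $v\equiv0$. At finite depth $v$ receives a polynomially small amount of mass, and it becomes large once $u$ is of order $\log L$.

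**Step 1: The network and its limit.** Let $\zeta_k,\xi_k,\chi_k$ be the increments over $[t_k,t_{k+1}]$ of $B^1$, $B^2$ and $\sqrt{1+\eta}\,B^3$. The 23 coordinates consist of:

- one coordinate with zero row and constant value 1;
- two units with input 1, and noises $\zeta$ and $\chi$;
- nine units with noise $\xi$, and inputs $X,\ e,\ v,\ r\pm u,\ r\pm v,\ u\pm v$.

Here $X,e,r,u,v$, together with the output $w$, are the fixed linear combinations of the coordinates that satisfy
$$\begin{aligned}
X_{k+1}&=X_k+\psi(\zeta_k),\\
e_{k+1}&=e_k+\phi(\chi_k)-\phi(\zeta_k),\\
r_{k+1}&=r_k+\theta\,\phi(X_k\xi_k),\\
u_{k+1}&=u_k+\pi(r_k,u_k;\xi_k)-\pi(u_k,v_k;\xi_k),\\
v_{k+1}&=v_k+\pi(r_k,v_k;\xi_k)+\pi(u_k,v_k;\xi_k)+\phi(e_k\xi_k),\\
w_{k+1}&=w_k+\phi(v_k\xi_k).
\end{aligned} \tag{3.7}$$
All start at zero except $u_0=1$. The constant $\theta>0$ is chosen below. The $A_k$ are i.i.d. centred Gaussian matrices.

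In (2.1), a unit with input $\ell$ and noise $\xi$ has differentials $\pm\ell\,dB^2+\frac12\ell^2dt$, and similarly for the other noises. Evaluated at $H$, the six linear forms therefore satisfy
$$\begin{gathered}X=B^1,\qquad e_t=\eta t,\qquad\dot r=\theta X^2,\\ \dot u=ru-uv,\qquad\dot v=rv+uv+e^2,\qquad\dot w=v^2.\end{gathered} \tag{3.8}$$
Here $u,v\ge0$ and $u+v$ solves a linear equation. All inputs thus remain bounded on $[0,1]$, and $H$ does not explode. For $\eta=0$ we have $v\equiv w\equiv0$.

Put $I_t=\int_0^t(t-s)(B^1_s)^2ds$ and $M_t=e^{\theta I_t}=\exp\int_0^tr_s\,ds$. The Karhunen–Loève expansion gives $I_1=\sum_j\mu_j\mathcal N_j^2$, with independent standard normals $\mathcal N_j$ and a summable sequence $\mu_1\ge\mu_2\ge\dots\ge0$, $\mu_1>0$. By scaling, $I_T$ has the law of $T^3I_1$. Choose $\theta=1/(4p_*\mu_1)$. Then
$$\mathbb E[M_1^s]<\infty\quad(s<2p_*),\qquad \mathbb P(M_T\ge R)\ge R^{-2p_*/T^3-o(1)}\quad(R\to\infty). \tag{3.9}$$
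The first statement follows from $\mathbb E[M_1^s]=\prod_j(1-2s\theta\mu_j)^{-1/2}$. The second follows by keeping only $\mu_1\mathcal N_1^2$.

**Step 2: Positivity and a crude bound.** The estimates in Steps 2 and 3 are uniform in $\eta$. By (3.4),
$$X^*\le(B^1)^*+C\sum_k\zeta_k^2,\qquad e^*\le C\sum_k(\zeta_k^2+\chi_k^2),\qquad r^*\le C(X^*)^2\sum_k\xi_k^2. \tag{3.10}$$
These three variables are therefore moment-bounded.

Let $\Omega_0$ be the event that $\sum\zeta_k^2$, $\sum\xi_k^2$ and $\sum\chi_k^2$ are at most 4, and $\xi^*\le c_0$. On $\Omega_0$ we have $e^*\le C$. Fix $c_0>0$ so small that $2\Lambda c_0\le1$ and $\phi(e_k\xi_k)\ge0$ on $\Omega_0$. Gaussian and chi-square tail bounds give $\mathbb P(\Omega_0^c)\le Ce^{-cL}$.

The first bound in (3.5) shows by induction that $u_k,v_k\ge0$ on $\Omega_0$. In the sum $a_k=u_k+v_k$, the terms $\pi(u_k,v_k;\xi_k)$ cancel exactly. Hence
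$$a^*\le C+2\Lambda r^*\sum_k|\xi_k|\le C\sqrt L\,(1+r^*)\qquad\text{on }\Omega_0. \tag{3.11}$$

**Step 3: Moments.** Let $\Omega_1\subset\Omega_0$ be the event on which, in addition, $(B^1)^*\le\log L$ and all the quantities
$$\begin{gathered}|\xi_k|,\qquad\sup_{t\in[t_k,t_{k+1}]}|B^1_t-B^1_{t_k}|,\\ \Big|\sum_{k<n}(\xi_k^2-L^{-1})\Big|,\qquad\Big|\sum_{k<n}(B^1_{t_k})^2(\xi_k^2-L^{-1})\Big|\end{gathered}$$
are at most $L^{-1/2}\log^3L$. Gaussian tail bounds and Bernstein's inequality [1], applied conditionally on $B^1$, show that $\Omega_1^c$ is negligible.

On $\Omega_1$, (3.4) gives $X_n=B^1_{t_n}+\widetilde O(L^{-1/2})$. The sequence $r$ is non-decreasing, and $r_n=\theta\int_0^{t_n}(B^1_s)^2ds+\widetilde O(L^{-1/2})$. Summation by parts then gives, uniformly in $n$,
$$\sum_{k<n}r_k\xi_k^2=\theta I_{t_n}+\widetilde O(L^{-1/2}).$$

Fix $0<\varepsilon\le1/8$. As long as $1\le a_k\le L^{1/2-\varepsilon}$, (3.5) yields
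$$a_{k+1}/a_k=1+r_k\xi_k^2\big(1+\widetilde O(L^{-\varepsilon})\big)+\phi(e_k\xi_k)/a_k.$$
The last term lies in $[0,C\xi_k^2]$, so the ratio is at least 1 and equals $1+\widetilde O(L^{-1})$. Taking logarithms and summing, we obtain
$$\tfrac12M_{t_n}\le a_n\le CM_{t_n}\quad\text{for all }n,\qquad\text{on }\Omega_1\cap\{M_1\le L^{1/2-2\varepsilon}\}. \tag{3.12}$$
The induction runs through all layers because the upper bound keeps $a_n$ below $L^{1/2-\varepsilon}$.

On the rest of $\Omega_1$, (3.11) gives
$$a^*\le L^{1/2+\varepsilon}\le M_1^{(1+2\varepsilon)/(1-4\varepsilon)}.$$
The contribution of $\Omega_0\setminus\Omega_1$ to any moment of $a^*$ is bounded by (3.11), and that of $\Omega_0^c$ by Lemma 3(2). Since $\varepsilon$ is arbitrary, (3.9) shows that $u^*$ and $v^*$ have bounded moments of every order less than $2p_*$. Lemma 3(3) now gives Assumption 3 for every $p<p_*$.

**Step 4: Amplification of the discretization error.** Let $\eta=0$, fix $T\in(0,1)$, and set
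$$R=\frac{60\log L}{1-T},\qquad F=\{M_T\ge4R\}.$$
We work on the event $F\cap\Omega_1\cap\{M_1\le L^{1/4}\}\cap\{v_2\ge L^{-4}\}$. Since $v_2=\phi(e_1\xi_1)$, estimates (3.6) and (3.9) show that it has probability at least
$$\mathbb P(F)-O(L^{-c})\ge(\log L)^{-2p_*/T^3-o(1)}.$$

On this event $r,u,v$ are non-negative and $O(L^{1/4})$. By (3.5), $v$ is non-decreasing and $v_{k+1}\ge v_k(1+\frac12u_k\xi_k^2)$. By (3.12), $a_k\ge2R$ whenever $t_k\ge T$.

Let $n=\lceil L(1+T)/2\rceil$ and suppose that $v_n<R$. Then $u_k\ge R$ for $LT\le k<n$, so $v_{k+1}\ge v_k\exp(R\xi_k^2/4)$ for these $k$. The corresponding $\xi_k^2$ sum to at least $(1-T)/3$. Thus
$$v_n\ge L^{-4}e^{R(1-T)/12}=L,$$
a contradiction. Therefore $v_k\ge R$ for all $k\ge n$, and
$$w_L\ge\tfrac12\sum_kv_k^2\xi_k^2\ge\tfrac16R^2(1-T)\ge\log^2L.$$
Letting $T\uparrow1$ proves part 2, and with it the lower bound in part 1. The upper bound in part 1 is Theorem 1 with $p\uparrow p_*$.

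**Step 5: Arbitrary functions of the weights.** We use Le Cam's two-point method [18]. For $\eta=1/L$, the solution of (3.8) satisfies $u+v\ge M$ and $v_T\ge T^3/(3L^2)\ge L^{-4}$. Moreover, $\dot v\ge uv$. The argument of Step 4 therefore gives $v_{(1+T)/2}\ge R$ and $w(H_1)\ge\log^2L$ on $F$. For $\eta=0$, we have $w(H_1)=0$.

Under both laws, the weights and the event $F$ are the same functions of $(B^1,B^2,(\chi_k))$. The relative entropy between the two laws of this triple is
$$\tfrac L2\big(L^{-1}-\log(1+L^{-1})\big)\le\tfrac1{4L}.$$
By Pinsker's inequality, their total variation distance is at most $L^{-1/2}$. With $D=\{w(\Psi)\ge\frac12\log^2L\}$, it follows that
$$\mathbb P_0(F\cap D)+\mathbb P_{1/L}(F\setminus D)\ge\mathbb P(F)-L^{-1/2}.$$
On each of these events, under the corresponding law, $\|\Psi-H_1\|\ge c\log^2L$. Letting $T\uparrow1$ proves part 3. ∎

## 4 Convergence rates for the backpropagation dynamics

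The backpropagation limit in [5, Theorem 5] rests on one further hypothesis.

**Assumption 4.** We have $\sup_L\mathbb E[(g^*)^4]<\infty$ and $\mathbb E\exp\big(8\int_0^1|\operatorname{tr}\nu(t,H_t)|\,dt\big)<\infty$.

### 4.1 Dependence of the rate on the width

**Theorem 3** (Polynomial rate). *Let Assumptions 1–4 hold with $p=4$. For $1\le q\le2$,*
$$\mathbb E\big[(\mathcal E_L+\mathcal D_L)^q\big]=O\big(L^{-\gamma/(16(d+1))}\big).$$

**Theorem 4** (Optimality of the order $1/d$). *Let $\sigma$ be convex and Lipschitz and satisfy Assumption 1, with $\sigma''(0)>0$. There are $C_\sigma$ and $d_\sigma$, depending only on $\sigma$, with the following property. For every $d\ge d_\sigma$ there is a network of width $d$, with no bias and with independent centred Gaussian layers given by smooth deterministic $S^j$, such that:*

1. *Assumption 3 holds for every $p$, and Assumption 4 holds with $\operatorname{tr}\nu(t,H_t)\equiv0$.*
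2. *For all large $L$,*
$$\mathbb P\big(\mathcal E_L\ge1\ \text{ and }\ \|g_0-G_0\|\ge1/50\big)\ge L^{-C_\sigma/d}.$$

Theorem 4 applies to the normalized softplus $\sigma(z)=2\log((1+e^z)/2)$. For such an activation and $\gamma=1/2$, the best exponent valid for all networks of large width $d$ thus lies between $1/(32(d+1))$ and $C_\sigma/d$. This holds both for $\mathbb E[\mathcal E_L^2]$ and for $\mathbb E[\mathcal D_L]$. We do not determine the optimal constant.

The width appears because the trace condition controls only volumes. A contraction by a factor $\lambda^m$ in one direction can be offset by an expansion by $\lambda$ in each of $m$ others. Backpropagation then has norm of order $\lambda$, while an error made early in the network may be multiplied by $\lambda^m$ before it is contracted.

### 4.2 Proofs

#### 4.2.1 Proof of Theorem 3

By (3.3) and Fatou's lemma, $H^*$ and $G^*$ have finite fourth moments. The stochastic Liouville formula reads
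$$\log\det J_t=\int_0^t\operatorname{tr}\Big(\nu(s,H_s)+U^A_s-\tfrac12\sum_j(S^j_s)^2\Big)ds+N_t,\qquad N_t=\sum_j\int_0^t\operatorname{tr}S^j_s\,dB^j_s.$$
Since $[N]_1\le C$, the variable $N^*$ has all exponential moments. By Assumption 4 and Cauchy–Schwarz,
$$\Delta:=\sup_t(\det G_t)^{-1}\le C\exp\Big(\int_0^1|\operatorname{tr}\nu(t,H_t)|\,dt+2N^*\Big)$$
has a finite fourth moment.

The singular value decomposition gives $\|G_t^{-1}\|\le(G^*)^{d-1}\Delta$. Since $J_t=G_t^{-1}G_0$ and $J_t^{-1}=G_0^{-1}G_t$, both matrices have norm at most $(G^*)^d\Delta$. Hölder's inequality yields $\mathbb E[\mathcal K^{4/(d+1)}]<\infty$. Lemma 1 with $\varepsilon=\gamma/32$ then gives
$$\mathbb P(\mathcal E_L+\mathcal D_L>L^{-\gamma/2})=O\big(L^{-\gamma/(8(d+1))}\big).$$
The fourth moment of $\mathcal E_L+\mathcal D_L$ is bounded. We conclude by Hölder's inequality as in Theorem 1, using $1-q/4\ge1/2$. ∎

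#### 4.2.2 Proof of Theorem 4

We keep the conventions of Section 3.4.3 and put $m=d-12$. Convexity gives $\phi\ge0$. The network has three phases, switched on by smooth profiles as in [12, 15]. The first creates a random rate and a small error. The second amplifies the error, and the third reverses the rate.

**Step 1: The network and its limit.** Choose smooth functions $\rho_1,\rho_2,\rho_3$ with $\int_0^1\rho_i^2=1$ as follows. The function $\rho_1$ is supported in $[0,0.2]$ and equals 1 near 0. The function $\rho_2$ is supported in $[0.3,0.4]$, and $\rho_3(t)=\rho_2(1-t)$. Put $\rho=\rho_2+\rho_3$.

Let $\zeta_k,\xi_k,\chi_k,\omega_k$ be the integrals over $[t_k,t_{k+1}]$ of $\rho_1dB^1$, $\rho_1dB^2$, $\rho_1dB^3$ and $\rho\,dB^4$. Let $\epsilon(t)$ equal $1$ for $t<1/2$ and $-1$ otherwise, and write $\epsilon_k=\epsilon(t_k)$.

The first block has nine coordinates: the constant 1, and four units with inputs $1,1,X,e$ and noises $\zeta,\chi,\xi,\xi$. They realize the first three lines of (3.7), together with
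$$v_{k+1}=v_k+\phi(e_k\xi_k),\qquad v_0=0.$$
This block is constant from layer $k_0=\lceil L/4\rceil$ onwards. Denote the final values of $r$ and $v$ by $\bar r,\bar v\ge0$. By Lemma 4(2) in the Appendix, we can fix $\theta>0$, depending only on $\sigma$, such that
$$\sup_L\mathbb E\exp\big(8\|\sigma''\|_\infty\bar r\big)<\infty. \tag{4.1}$$

The second block has coordinates $Y^0,Y^1,Z^0,\dots,Z^m$, initially zero. Put $y=v+Y^0-Y^1$ and $z^i=Z^0-Z^i$ for $1\le i\le m$. The rows of $Y^0,Y^1,Z^0,Z^i$ are $\omega_k$ times the respective linear forms
$$\epsilon_kmr,\qquad\epsilon_kmr-y,\qquad-\epsilon_kr,\qquad-\epsilon_kr-z^i.$$
Since $\epsilon\rho$ is smooth, so are the $S^j$. Write $\lambda_k=\epsilon_km\bar r$ and
$$f(y,\lambda,\omega)=y+\sigma(\lambda\omega)-\sigma((\lambda-y)\omega).$$
For $k\ge k_0$,
$$y_{k+1}=f(y_k,\lambda_k,\omega_k),\quad y_{k_0}=\bar v,\qquad z^i_{k+1}=f(z^i_k,-\epsilon_k\bar r,\omega_k),\quad z^i_{k_0}=0. \tag{4.2}$$
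In particular, $z^i\equiv0$.

In the limit $e\equiv v\equiv0$, and pathwise uniqueness gives $y\equiv z^i\equiv0$. Thus $H$ does not explode. By a time change, the final value $r_\infty$ of $r$ has the law of $\theta\int_0^1(B^1_t)^2dt$.

Only $Y^1,Z^1,\dots,Z^m$ appear in their own rows. The corresponding diagonal entries of $\nu(t,H_t)$ are $\epsilon\rho^2mr_\infty$, once, and $-\epsilon\rho^2r_\infty$, $m$ times. The trace therefore vanishes.

**Step 2: Moments of the hidden states.** As in (3.10), $X^*,e^*,r^*,v^*$ are moment-bounded. By Lemma 3(2), in Steps 2 and 3 we may restrict to the event $\{\Lambda\omega^*\le1/2\}$. On this event $\partial_yf\ge1/2$, so $y_k\ge0$.

For $k\ge k_0$ set
$$D_k=\omega_k\int_0^1\psi'((\lambda_k-sy_k)\omega_k)\,ds.$$
This variable is odd in $\omega_k$, hence conditionally centred, and $|D_k|\le\Lambda|\omega_k|$. Using $\sigma=\psi+\phi/2$ and $\phi\ge0$, we get
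$$y_{k+1}\le y_ke^{D_k}+C\bar r^2\omega_k^2.$$
Iterating and applying Lemma 4(1) shows that $y^*$ is moment-bounded. By Lemma 3(3), so is $h^*$.

**Step 3: Moments of the Jacobians.** First let $k\ge k_0$. Use as linear coordinates the first block together with $Y^0,Z^0,y,z^1,\dots,z^m$. By (4.2), the only non-constant entries of $g_k$ are the diagonal entries for $y$ and $z^i$, and the derivatives through $r$.

The diagonal entry for $y$ is
$$\Pi_k=\prod_{j\ge k}\big(1+\omega_j\sigma'((\lambda_j-y_j)\omega_j)\big).$$
By convexity, $u\mapsto\omega\sigma'(u\omega)$ is non-decreasing. Since $y_j\ge0$,
$$0<\Pi_k\le\exp\sum_{j\ge k}\omega_j\sigma'(\lambda_j\omega_j).$$
The $j$-th summand has conditional mean $\kappa_j(\lambda_j)$, where $\kappa_j(\lambda)=\mathbb E[\omega_j\sigma'(\lambda\omega_j)]$. The function $\kappa_j$ is odd, and
$$0\le\kappa_j(\lambda)\le\|\sigma''\|_\infty\,\lambda\,\mathbb E[\omega_j^2]\qquad(\lambda\ge0).$$
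The symmetry of $\rho$ gives $\kappa_j=\kappa_{L-1-j}$. Each positive term of $\sum_{j\ge k}\kappa_j(\lambda_j)$ is therefore cancelled by a later one, and this sum is at most zero. By Lemma 4(1), $\Pi^*$ is moment-bounded.

The diagonal entry for $z^i$ is positive and at most $\exp\sum_{j\ge k}\omega_j\sigma'(-\epsilon_j\bar r\omega_j)$. Here the conditional means sum to at most $\|\sigma''\|_\infty\bar r$. Uniformly in $k$, this entry is thus at most $e^{\|\sigma''\|_\infty\bar r}$ times a moment-bounded variable.

Next, $|\partial_\lambda f|\le C|y|\omega^2$. Hence $\partial z^i_L/\partial r=0$ and $|\partial y_L/\partial r|\le C\,\Pi^*y^*\sum_j\omega_j^2$. The derivatives of $Y^0_L$ and $Z^0_L$ with respect to $r$ are constant multiples of $\sum_{j\ge k}\epsilon_j\omega_j$, up to $O(\bar r\sum_j\omega_j^2)$. Their maxima over $k$ are all moment-bounded.

Now let $k<k_0$, so that $g_k=g_{k_0}\,\partial h_{k_0}/\partial h_k$. For $j<k_0$ put
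$$E_j=\operatorname{diag}(\sigma'(A_jh_j))A_j=A_j+O(\|A_j\|^2h^*).$$
In the first block, the constant feeds the first two units, which feed the last two. Any product of three $E_j$ therefore vanishes. With $T_n=\sum_{j<n}E_j$ and $T'_n=\sum_{j<n}E_jT_j$, we obtain
$$\partial h_{k_0}/\partial h_k=I+(T_{k_0}-T_k)(I-T_k)+T'_{k_0}-T'_k.$$
The BDG inequality shows first that $T^*$, and then that $(T')^*$, is moment-bounded.

Altogether, $g^*$ is at most $e^{\|\sigma''\|_\infty\bar r}$ times a moment-bounded variable. Cauchy–Schwarz and (4.1) give $\sup_L\mathbb E[(g^*)^4]<\infty$, which proves part 1.

**Step 4: An event of probability $L^{-O(1/d)}$.** Assume $m\ge\max(12,200/\theta)$, and consider the event
$$r_\infty\ge\frac{6\log L}m+1,\qquad\Big|\int\rho_2\,dB^4\Big|\le1,\qquad\Big|\int\rho_3\,dB^4\Big|\le1.$$
The three conditions are independent. We have $\int_0^1(B^1_t)^2dt\ge(\int_0^1B^1_t\,dt)^2$, and the latter integral is Gaussian with variance $1/3$. The event thus has probability at least $L^{-9/(\theta m)-o(1)}$.

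We also have $\mathbb E|\bar r-r_\infty|=O(L^{-1/2})$. To see this, let $\widehat X_t=\int_0^t\rho_1\,dB^1$ and compare successively
$$\sum_k\phi(X_k\xi_k),\qquad\sum_k\widehat X_{t_k}^2\xi_k^2,\qquad\sum_k\widehat X_{t_k}^2\mathbb E[\xi_k^2],\qquad\int_0^1\widehat X_t^2\rho_1(t)^2dt.$$
Each difference has mean absolute value $O(L^{-1/2})$. This follows from (3.4) for the first, from orthogonality for the second, and from the size of the increments of $\widehat X$ for the third.

Combining this with (3.6), Step 2 and Gaussian tail bounds, we may discard an event of probability $O(L^{-1/10})$ and assume that
$$\begin{gathered}6\log L\le m\bar r\le L^{1/10},\qquad\bar v\ge L^{-4},\qquad y^*\le L^{1/10},\\ \omega^*\le\frac{\log L}{\sqrt L},\qquad\Big|\sum_{k:\,\epsilon_k=\pm1}\omega_k^2-1\Big|\le\frac{\log L}{\sqrt L}\quad\text{for each sign}.\end{gathered} \tag{4.3}$$
Since $10/(\theta m)\le1/20$ and $d\le2m$, the remaining event has probability at least $L^{-10/(\theta m)}\ge L^{-20/(\theta d)}$.

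**Step 5: Both errors are large.** We work on this event. For $k\ge k_0$ we have $y_{k+1}/y_k=1+\omega_k\int_0^1\sigma'((\lambda_k-sy_k)\omega_k)\,ds$. Taylor's formula gives
$$\begin{aligned}\log(y_{k+1}/y_k)&=\omega_k+\big(\lambda_k-\tfrac12y_k-\tfrac12\big)\omega_k^2+O(L^{1/5}|\omega_k|^3),\\ \log\partial_yf(y_k,\lambda_k,\omega_k)&=\omega_k+\big(\lambda_k-y_k-\tfrac12\big)\omega_k^2+O(L^{1/5}|\omega_k|^3).\end{aligned} \tag{4.4}$$
By (4.3), the remainders sum to $o(1)$. Summing the first line over $k_0\le k<L/2$, we find
$$4.1\log L\ge\int\rho_2\,dB^4+m\bar r-\tfrac12-\tfrac12\sum_{k<L/2}y_k\omega_k^2+o(1).$$
Consequently,
$$\sum_{k<L/2}y_k\omega_k^2\ge2\log L. \tag{4.5}$$
In particular, $y^*\ge\log L$. The linear form $y$ vanishes along $H$, so $\mathcal E_L\ge c\log L\ge1$.

The coordinate $Y^1$ appears in no row but its own. The $(Y^1,Y^1)$ entry of $g_0$ is therefore $\Pi_{k_0}$. The same entry of $J_t$ is
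$$\exp\Big(\int_0^t\rho\,dB^4+\int_0^t\big(\epsilon(s)mr_\infty-\tfrac12\big)\rho(s)^2ds\Big). \tag{4.6}$$
At $t=1$ this equals $\Pi_\infty=\exp(\int_0^1\rho\,dB^4-1)\ge e^{-3}$.

Now sum the second line of (4.4). By (4.3), $\sum_k\lambda_k\omega_k^2=o(1)$. Together with (4.5), this gives
$$\log\Pi_{k_0}=\log\Pi_\infty-\sum_ky_k\omega_k^2+o(1)\le\log\Pi_\infty-\log L.$$
Since $G_0=J_1$, we conclude that $\|g_0-G_0\|\ge e^{-3}/2>1/50$. This proves part 2 with $C_\sigma=20/\theta$. ∎

**Remark 1** (The trace condition is needed). Deleting $Z^0,\dots,Z^m$ leaves a network of width 11 for which both $h^*$ and $g^*$ are moment-bounded. Steps 4 and 5 are unchanged, and $m$ is now arbitrary. Without the trace condition, therefore, no positive exponent is valid for all networks of width 11.

**Remark 2** (The auxiliary lemma of [5]). By (4.6), $\mathbb E\|J_{1/2}\|=\infty$ in the network of Theorem 4, although $\operatorname{tr}\nu\equiv0$. This contradicts [5, Lemma 3], whose proof uses the inequality $\operatorname{tr}(AB)\le|\operatorname{tr}A|\,|\operatorname{tr}B|$, which is false in general. The conclusion of [5, Theorem 5] remains true. It follows from Theorem 3, whose proof does not use that lemma.

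## Appendix A. Auxiliary lemma

**Lemma 4.** *In the setting of Section 4.2.2, the following statements hold.*

1. *Let $D_k$ be $\mathcal F_{t_{k+1}}$-measurable with $|D_k|\le\Lambda|\omega_k|$, and put $N_n=\sum_{k<n}\big(D_k-\mathbb E[D_k\mid\mathcal F_{t_k}]\big)$. Then $e^{N^*}$ is moment-bounded.*
2. *Let $\Phi=\sum_k\phi(X_k\xi_k)$. There is $s_0>0$, depending only on $\sigma$, such that $\sup_L\mathbb E[e^{s_0\Phi}]<\infty$.*

*Proof.* For part 1, condition on $\mathcal F_{t_k}$ and let $D'_k$ be an independent copy of $D_k$. Jensen's inequality and the convexity of $\cosh$ give, for every real $s$,
$$\mathbb E\,e^{s(D_k-\mathbb ED_k)}\le\mathbb E\cosh\big(s(D_k-D_k')\big)\le\mathbb E\cosh(2s\Lambda\omega_k)=e^{2s^2\Lambda^2\mathbb E[\omega_k^2]}.$$
The variances sum to 2, so $\mathbb E[e^{sN_L}]\le e^{4s^2\Lambda^2}$. Doob's inequality for the submartingales $e^{\pm sN_n}$ proves the claim.

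For part 2 we use Gaussian concentration [1]: a $\lambda$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb E[e^{s(F-\mathbb EF)}]\le e^{s^2\lambda^2/2}$.

The variances of the $\zeta_k$ sum to 1, so $X^*$ is a $\Lambda$-Lipschitz function of the standardized $\zeta_k$. Since $X$ is a martingale with variance at most $\Lambda^2$, we also have $\mathbb E[X^*]\le2\Lambda$. Hence $\mathbb E\exp\big((X^*)^2/(4\Lambda^2)\big)\le C$.

Conditionally on $B^1$, the variable $\Phi$ is a $2\Lambda X^*$-Lipschitz function of the standardized $\xi_k$, with mean at most $\|\sigma''\|_\infty(X^*)^2$. Thus, for $s>0$,
$$\mathbb E[e^{s\Phi}\mid B^1]\le\exp\Big(\big(s\|\sigma''\|_\infty+2\Lambda^2s^2\big)(X^*)^2\Big).$$
It suffices to choose $s_0$ with $s_0\|\sigma''\|_\infty+2\Lambda^2s_0^2\le1/(4\Lambda^2)$. ∎
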